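\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nt}[1]{\|#1\|_{\mathcal{H}_{2,t}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A short proof of time-limited $\mathcal{H}_2$ pseudo-optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Zulfiqar, Sreeram, and Du on the time-limited pseudo-optimal rational Krylov algorithm. The assumptions are theirs: the interpolation points lie in the open right half-plane and outside the spectrum of the state matrix, and the interpolation data form an observable pair. We show that the state impulse response of the reduced model is the dual basis of a prescribed family of exponentials on the time interval. All five assertions of the theorem are read off from this fact, and no auxiliary Lyapunov or Sylvester equation is introduced. The argument also proves that the matrix inverted by the algorithm is positive definite. The dual theorem follows, as does the monotonicity of the error for nested observable data.
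\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{etailed} models of physical systems often have too many states for repeated simulation or for controller design. Model order reduction (MOR) replaces such a model with a reduced-order model (ROM) that has a similar response. In many applications only a bounded time interval matters, and the error is then measured on that interval alone.

Minimizing the $\mathcal{H}_2$ error is a nonconvex problem. Once the poles and their input directions are fixed, however, the admissible ROMs form a linear space, and the best one is an orthogonal projection. This principle is classical; see \cite{gab,wolf}. The pseudo-optimal rational Krylov (PORK) algorithm \cite{wolf} computes that projection on the infinite horizon, and the cumulative reduction (CURE) scheme \cite{panzer} builds it in stages. In \cite{wp}, PORK is linked to the alternating direction implicit iteration. In \cite{orw}, that iteration is described by projections onto spaces of exponentials, which explains why its Gramian approximations are monotone.

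Time-limited Gramians were introduced in \cite{gj}. Necessary conditions for time-limited $\mathcal{H}_2$-optimality are obtained in terms of Gramians in \cite{gr}, and in terms of interpolation in \cite{sg}. The derivation in \cite{sg} rests on the inner products of exponentials over the time interval. In \cite{dkm}, the interpolation conditions are derived from orthogonality, and it is noted that the projection theorem applies when the poles are fixed.

Zulfiqar, Sreeram, and Du \cite{zsd} proposed time-limited versions of PORK and CURE, called TLPORK and TLCURE. Their main theorem lists five properties of the TLPORK model, the last of which is pseudo-optimality. Their proof starts with a similarity relation for the reduced state matrix. It then brings in a Lyapunov equation for the reduced Gramian and a Sylvester equation for a mixed Gramian, and it identifies the solution of each by substitution and uniqueness. Pseudo-optimality follows through an error formula from \cite{gr}, and the calculation is repeated for the dual theorem. The construction is reviewed in \cite{zsd2}, where the small matrix that it inverts is described as a time-limited Gramian. We know of no other proof of the whole theorem.

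In this paper, we prove the theorem under the same assumptions from one formula for the state impulse response of the ROM. Its exponents and coefficients give the poles and residues. Its values at the two ends of the interval give the structure of the input matrix. Two inner products give the Gramian and pseudo-optimality. We keep the one-line similarity relation of \cite{zsd}, which we derive again. The two auxiliary equations, the two uniqueness arguments, and the error formula are not needed. We also prove the invertibility of the small matrix, which is used without proof in \cite{zsd}. The projection principle belongs to the works cited above. Our contribution is to read the matrices of TLPORK as inner products in such a way that the whole theorem follows in a few lines.

\section{Preliminaries}
Let $H(s)=C(sI-A)^{-1}B$ have $n$ states, $m$ inputs, and $p$ outputs, and let $\hat H(s)=\hat C(sI-\hat A)^{-1}\hat B$ be a ROM with $r$ states. The matrices may be complex, and $A$ need not be stable or diagonalizable. The time interval is $[0,t]$ with $0<t<\infty$. We write $(\cdot)^*$ for the conjugate transpose, $e_i$ for the $i^{th}$ unit vector, and $\succeq$ for the semidefinite order. As in \cite{zsd}, the poles of a ROM are the eigenvalues of $\hat A$.

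For continuous matrix functions $F$ and $G$ with equally many columns, set
\begin{align}
\ip{F}{G}=\int_0^t F(\tau)G(\tau)^*\,d\tau.\nonumber
\end{align}
Constant matrices can be taken outside, i.e., $\ip{MF}{NG}=M\ip{F}{G}N^*$. The state impulse responses are
\begin{align}
X(\tau)=e^{A\tau}B,\qquad \hat X(\tau)=e^{\hat A\tau}\hat B,\nonumber
\end{align}
and the impulse responses are $h=CX$ and $\hat h=\hat C\hat X$. Dually, set $Y(\tau)=e^{A^*\tau}C^*$ and $\hat Y(\tau)=e^{\hat A^*\tau}\hat C^*$.

\textbf{Definition 1.} The time-limited controllability Gramians \cite{gj} of the two models are $P_T=\ip{X}{X}$ and $\hat P_T=\ip{\hat X}{\hat X}$. The time-limited observability Gramian of the ROM is $\hat Q_T=\ip{\hat Y}{\hat Y}$. The mixed Gramians are $\tilde P_T=\ip{X}{\hat X}$ and $\tilde Q_T=\ip{\hat Y}{Y}$.

\textbf{Definition 2.} The time-limited $\mathcal{H}_2$-norm \cite{gr} is given by $\nt{H}^2=\tr\ip{h}{h}$. The ROM is time-limited pseudo-optimal \cite{zsd} if
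\begin{align}
\nt{H-\hat H}^2=\nt{H}^2-\nt{\hat H}^2.\label{eq:po}
\end{align}

\subsection{TLPORK \cite{zsd}}
Given points $\sigma_1,\dots,\sigma_r\in\mathbb{C}$, not necessarily distinct, and directions $\hat c_1,\dots,\hat c_r\in\mathbb{C}^{m\times1}$, set
\begin{align}
S&=\diag(\sigma_1,\dots,\sigma_r),& L&=\begin{bmatrix}\hat c_1&\cdots&\hat c_r\end{bmatrix},\nonumber\\
B_T&=\begin{bmatrix}B&-e^{At}B\end{bmatrix},& L_T&=\begin{bmatrix}L\\Le^{-St}\end{bmatrix}.\nonumber
\end{align}
The construction assumes the following.\\
(A1) Each $\sigma_i$ has positive real part and is not an eigenvalue of $A$.\\
(A2) The pair $(S,L_T)$ is observable.

The matrices $V$ and $Q$ are defined by
\begin{align}
AV-VS&=B_TL_T,\label{eq:V}\\
S^*Q+QS&=L^*L-e^{-S^*t}L^*Le^{-St}.\label{eq:Q}
\end{align}
Since $S$ is diagonal and (A1) holds, these equations give $V$ column by column and $Q$ entry by entry. The ROM is
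\begin{gather}
\hat A=S+\xi L_T,\qquad \hat B=-Q^{-1}L^*,\qquad \hat C=CV,\label{eq:rom}\\
\text{where}\quad \xi=Q^{-1}\begin{bmatrix}-L^*&e^{-S^*t}L^*\end{bmatrix}.\nonumber
\end{gather}
In \cite{zsd}, the matrices $S$, $L$, $V$, and $Q$ are written $\hat S_r$, $\hat L_r$, $\hat V_{r,t}$, and $\hat Q_S$.

\subsection{O-TLPORK \cite{zsd}}
The dual construction uses directions $\hat b_1,\dots,\hat b_r\in\mathbb{C}^{1\times p}$. Let $\bar B$ have these as its rows, and set
\begin{align}
\tilde B_T=\begin{bmatrix}\bar B&e^{-St}\bar B\end{bmatrix},\qquad C_T=\begin{bmatrix}C\\-Ce^{At}\end{bmatrix}.\nonumber
\end{align}
The matrices $W$ and $P$ are defined by
\begin{align}
W^*A-SW^*&=\tilde B_TC_T,\label{eq:W}\\
SP+PS^*&=\bar B\bar B^*-e^{-St}\bar B\bar B^*e^{-S^*t},\label{eq:P}
\end{align}
and the ROM is
\begin{gather}
\hat A=S+\tilde B_T\xi,\qquad \hat B=W^*B,\qquad \hat C=-\bar B^*P^{-1},\label{eq:dual}\\
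\text{where}\quad \xi=\begin{bmatrix}-\bar B^*\\ \bar B^*e^{-S^*t}\end{bmatrix}P^{-1}.\nonumber
\end{gather}

\section{Main Results}
In this section, we first prove the two theorems of \cite{zsd}. We then record what the same argument gives for general data and for TLCURE. The theorems do not depend on these later results.

\subsection{TLPORK}
Let us collect the interpolation data in the $r\times m$ function
\begin{align}
\Phi(\tau)=-e^{-S^*\tau}L^*,\label{eq:Phi}
\end{align}
whose $i^{th}$ row is $-e^{-\sigma_i^*\tau}\hat c_i^*$. We will see that $Q$ is the Gram matrix of these rows and that $\hat X=Q^{-1}\Phi$. Thus $\ip{\hat X}{\Phi}=I$, i.e., the rows of $\hat X$ form the dual basis.

\begin{theorem}[{\cite[Theorem 1]{zsd}}]\label{th:1}
Assume (A1) and (A2). Then $Q$ is positive definite, and the ROM (\ref{eq:rom}) satisfies the following.\\
(i) Its poles are $-\sigma_1^*,\dots,-\sigma_r^*$.\\
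(ii) The input direction of the pole $-\sigma_i^*$ is $\hat c_i$, i.e., $\hat H(s)=\sum_{i=1}^r \hat l_i\hat c_i^*/(s+\sigma_i^*)$ for some column vectors $\hat l_i$.\\
(iii) $\xi=\begin{bmatrix}\hat B&-e^{\hat At}\hat B\end{bmatrix}$.\\
(iv) $\hat P_T=Q^{-1}$.\\
(v) $\hat C\hat P_T=C\tilde P_T$, and the ROM is time-limited pseudo-optimal.
\end{theorem}
\textbf{Proof.} The equations (\ref{eq:V}) and (\ref{eq:Q}) say that
\begin{align}
Ve_j&=(A-\sigma_jI)^{-1}\big(I-e^{(A-\sigma_jI)t}\big)B\hat c_j,\nonumber\\
Q_{ij}&=\frac{1-e^{-(\sigma_i^*+\sigma_j)t}}{\sigma_i^*+\sigma_j}\,\hat c_i^*\hat c_j.\nonumber
\end{align}
These are the integrals over $[0,t]$ of $-e^{(A-\sigma_jI)\tau}B\hat c_j$ and $e^{-(\sigma_i^*+\sigma_j)\tau}\hat c_i^*\hat c_j$, respectively. Hence
\begin{align}
V=\ip{X}{\Phi},\qquad Q=\ip{\Phi}{\Phi}.\label{eq:gram}
\end{align}
In particular, $Q=Q^*\succeq0$. If $v^*Qv=0$, then $Le^{-S\tau}v$ vanishes on the interval. Its derivatives at the two end points give $L_TS^kv=0$ for all $k\geq0$, so $v=0$ by (A2). Thus $Q$ is positive definite.

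By (\ref{eq:rom}) and (\ref{eq:Q}),
\begin{align}
Q\hat A=QS-L^*L+e^{-S^*t}L^*Le^{-St}=-S^*Q.\label{eq:sim}
\end{align}
Therefore $Qe^{\hat A\tau}\hat B=e^{-S^*\tau}Q\hat B=\Phi(\tau)$ for all $\tau$, i.e.,
\begin{align}
\hat X=Q^{-1}\Phi.\label{eq:key}
\end{align}
(i) By (\ref{eq:sim}), $\hat A$ is similar to $-S^*$.\\
(ii) By (\ref{eq:key}), $\hat h(\tau)=\sum_i\hat l_i\hat c_i^*e^{-\sigma_i^*\tau}$ with $\hat l_i=-\hat CQ^{-1}e_i$. Take the Laplace transform.\\
(iii) $\xi=Q^{-1}\begin{bmatrix}\Phi(0)&-\Phi(t)\end{bmatrix}=\begin{bmatrix}\hat X(0)&-\hat X(t)\end{bmatrix}$.\\
(iv) $\hat P_T=Q^{-1}\ip{\Phi}{\Phi}Q^{-1}=Q^{-1}$.\\
(v) $C\tilde P_T=C\ip{X}{\Phi}Q^{-1}=CVQ^{-1}=\hat C\hat P_T$. This says that $\ip{h-\hat h}{\hat X}=0$, and hence $\ip{h-\hat h}{\hat h}=0$. Now (\ref{eq:po}) is Pythagoras' theorem for $h=(h-\hat h)+\hat h$.\hfill$\square$

\medskip
The output version needs no further calculation.

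\begin{theorem}[{\cite[Theorem 2]{zsd}}]\label{th:2}
Assume (A1), and let $(S,\tilde B_T)$ be controllable. Then $P$ is positive definite, and the ROM (\ref{eq:dual}) satisfies the following.\\
(i) Its poles are $-\sigma_1^*,\dots,-\sigma_r^*$.\\
(ii) The output direction of the pole $-\sigma_i^*$ is $\hat b_i$, i.e., $\hat H(s)=\sum_{i=1}^r\hat b_i^*\hat r_i/(s+\sigma_i^*)$ for some row vectors $\hat r_i$.\\
(iii) $\xi=\begin{bmatrix}\hat C\\-\hat Ce^{\hat At}\end{bmatrix}$.\\
(iv) $\hat Q_T=P^{-1}$.\\
(v) $\hat Q_T\hat B=\tilde Q_TB$, and the ROM is time-limited pseudo-optimal.
\end{theorem}
\textbf{Proof.} Apply TLPORK to $(A^*,C^*,B^*)$ with the data $(S^*,\bar B^*)$. Then $B_T$ and $L_T$ become $C_T^*$ and $\tilde B_T^*$, so (A1) and (A2) hold. By (\ref{eq:W}) and (\ref{eq:P}), $V$ and $Q$ become $W$ and $P$. The resulting ROM is therefore $(\hat A^*,\hat C^*,\hat B^*)$ with the parameter $\xi^*$, in the notation of (\ref{eq:dual}). Take conjugate transposes in Theorem~\ref{th:1}, and note that $\tr\ip{F^*}{F^*}=\tr\ip{F}{F}$.\hfill$\square$

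\begin{remark}
The interpolation form of the optimality condition \cite{sg} is contained in the proof of Theorem~\ref{th:1}. Let $G(s)=\int_0^te^{-s\tau}h(\tau)\,d\tau$, and define $\hat G$ from $\hat h$ in the same way. Since $\Phi=Q\hat X$, part (v) gives $\ip{h-\hat h}{\Phi}=0$. The $i^{th}$ column of this equation reads $G(\sigma_i)\hat c_i=\hat G(\sigma_i)\hat c_i$.
\end{remark}

\begin{remark}
The equation (\ref{eq:sim}) is the step shared with the proof in \cite{zsd}. The realization $(-S^*,-L^*,CVQ^{-1})$ behind (\ref{eq:key}) also occurs there, in the later discussion of TLCURE. The saving comes from combining it with (\ref{eq:gram}), after which each Gramian is a product of known matrices.
\end{remark}

\subsection{Extension to General Data and Intervals}
Real implementations and cumulative schemes use a matrix $S$ that is not diagonal, and intervals $[t_1,t_2]$ are also considered in \cite{zsd}. Both cases are covered by taking (\ref{eq:gram}) as the definition of $V$ and $Q$. The assumption (A1) can then be dropped.

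\begin{corollary}\label{co:1}
Let $0\leq t_1<t_2<\infty$, and take all inner products over $[t_1,t_2]$. Let $S\in\mathbb{C}^{r\times r}$ and $L\in\mathbb{C}^{m\times r}$ be such that $(S,L_T)$ is observable, where
\begin{align}
L_T=\begin{bmatrix}Le^{-St_1}\\Le^{-St_2}\end{bmatrix}.\nonumber
\end{align}
Define $\Phi$, $V$, and $Q$ by (\ref{eq:Phi}) and (\ref{eq:gram}). Then $Q$ is positive definite. With $\xi=Q^{-1}\begin{bmatrix}\Phi(t_1)&-\Phi(t_2)\end{bmatrix}$, the ROM (\ref{eq:rom}) satisfies $\hat A=-Q^{-1}S^*Q$, the equation (\ref{eq:key}), $\xi=\begin{bmatrix}\hat X(t_1)&-\hat X(t_2)\end{bmatrix}$, and parts (iv) and (v) of Theorem~\ref{th:1}.
\end{corollary}
\textbf{Proof.} Definiteness follows as before. Since $\Phi'=-S^*\Phi$,
\begin{align}
Q\xi L_T=\Big[\Phi\Phi^*\Big]_{t_1}^{t_2}=\ip{\Phi'}{\Phi}+\ip{\Phi}{\Phi'}=-S^*Q-QS.\nonumber
\end{align}
Thus $Q\hat A=-S^*Q$, which gives (\ref{eq:key}). The proofs of (iii)--(v) use only (\ref{eq:gram}) and (\ref{eq:key}).\hfill$\square$

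\subsection{TLCURE}
Adding interpolation data adds rows to $\Phi$, so the approximation cannot get worse. The next corollary makes this precise. Its infinite-horizon counterparts are in \cite{wolf,orw}, and monotonicity for TLCURE is stated in \cite{zsd}.

\begin{corollary}\label{co:2}
In the setting of Corollary~\ref{co:1}, let $R=P_T-VQ^{-1}V^*$.\\
(i) $R\succeq0$ and $\nt{H-\hat H}^2=\tr(CRC^*)$. For the fixed pair $(\hat A,\hat B)$, every output matrix other than $\hat C$ gives a larger error.\\
(ii) Suppose that the enlarged data
\begin{align}
S_+=\begin{bmatrix}S&S_{12}\\0&S_{22}\end{bmatrix},\qquad L_+=\begin{bmatrix}L&L_2\end{bmatrix}\nonumber
\end{align}
also satisfy the observability assumption. Then the corresponding matrix $R_+$ satisfies $R\succeq R_+$, so the error does not increase.
\end{corollary}
\textbf{Proof.} (i) Set $E=X-V\hat X$. Then $\ip{E}{\hat X}=VQ^{-1}-VQ^{-1}=0$. Hence, for every $K\in\mathbb{C}^{n\times r}$,
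\begin{multline}
\ip{X-K\hat X}{X-K\hat X}\\=\ip{E}{E}+(V-K)Q^{-1}(V-K)^*.\label{eq:ls}
\end{multline}
The choice $K=0$ gives $R=\ip{E}{E}\succeq0$. For an output matrix $N$, the error is $h-N\hat X=CE+(\hat C-N)\hat X$. Its squared norm is $\tr(CRC^*)+\tr\big((\hat C-N)Q^{-1}(\hat C-N)^*\big)$, and the second term is positive unless $N=\hat C$.\\
(ii) The first $r$ rows of $\Phi_+$ form $\Phi$. By (\ref{eq:key}), $V\hat X=K\hat X_+$ for some $K$. The equation (\ref{eq:ls}) for the enlarged data and this $K$ gives $R\succeq R_+$.\hfill$\square$

\begin{remark}
TLCURE accumulates pairs $(S,L)$ of the form in (ii), together with solutions of $AV_0-V_0S=BL$ and $S^*Q_0+Q_0S=L^*L$. It returns the ROM $(-S^*,-L^*,CVQ^{-1})$ with
\begin{align}
V=V_0-e^{At}V_0e^{-St},\qquad Q=Q_0-e^{-S^*t}Q_0e^{-St}.\nonumber
\end{align}
These agree with (\ref{eq:gram}) on $[0,t]$, because the derivatives of $e^{A\tau}V_0e^{-S\tau}$ and $e^{-S^*\tau}Q_0e^{-S\tau}$ are $-X\Phi^*$ and $-\Phi\Phi^*$. Corollary~\ref{co:2} therefore applies as long as the accumulated pair is observable. It does not assert that the error tends to zero.
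\end{remark}

\section{Numerical Example}
The following example can be checked by hand. Let $A=\diag(-1,-3)$, $C=B^*=\begin{bmatrix}1&1\end{bmatrix}$, $t=\ln2$, $r=1$, $\sigma_1=2$, and $\hat c_1=1$. Then $\Phi(\tau)=-e^{-2\tau}$. The equations (\ref{eq:V})--(\ref{eq:Q}) and the integrals (\ref{eq:gram}) both give
\begin{align}
V=-\begin{bmatrix}7/24\\31/160\end{bmatrix},\qquad Q=\frac{15}{64}.\nonumber
\end{align}
Hence $\xi=\begin{bmatrix}-64/15&16/15\end{bmatrix}$, $\hat A=-2$, $\hat B=-64/15$, and $\hat C=-233/480$. Direct integration gives $\hat P_T=64/15=Q^{-1}$ and
\begin{align}
\ip{h}{\hat h}=\ip{\hat h}{\hat h}=\frac{54289}{54000},\qquad \ip{h}{h}=\frac{129}{128}.\nonumber
\end{align}
Thus (\ref{eq:po}) holds, and the squared error is about $2.46\times10^{-3}$.

\section{Conclusion}
The two matrices computed by TLPORK are inner products with a family of exponentials, and the state impulse response of its ROM is the dual basis of that family. Under the assumptions of \cite{zsd}, these facts give all five parts of the main theorem directly, and the dual theorem follows by taking adjoints. For observable data, they also give pseudo-optimality on general bounded intervals and the monotonicity of the cumulative scheme.

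\end{document}
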